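# The Cost of an Unknown Design Distribution in Estimating Warped Derivatives under Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiating a warped wavelet expansion estimates the derivative of the regression function with respect to the design distribution $G$. We determine what is lost when $G$ is unknown. The design is stationary with strong mixing coefficients $O(m^{-\theta})$, the errors are i.i.d. Gaussian and independent of the design, and $f\circ G^{-1}$ lies in a Hölder ball of order $s+d$. For all $d\ge1$, $s>0$, $0<\theta<1$ and $1\le p<\infty$, we find the exact order of the minimax $L^p(G)$ risk for the $d$th warped derivative, with and without knowledge of $G$. Under squared error, not knowing $G$ never changes the rate for the first derivative. For $d\ge2$ it costs a power of the sample size exactly when

$$\frac{s-d+1}{s+d}<\theta<\frac{s+d-1}{s+d+1}.$$

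A clipped wavelet estimator based on ranks attains the optimal rate for unknown $G$. It uses the parameters of the Hölder ball but not the mixing rate.

## Keywords

Derivative Estimation, Minimax Rate, Ranks, Strong Mixing, Warped Wavelet Basis

## 1. Introduction

A regression curve is often read on the percentile scale of the covariate, as in the fractile graphs of Mahalanobis [1]. Its slope and curvature on that scale describe how the response changes with position in the population. Suppose that we observe

$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

together with the $X_i$, which have distribution function $G$. Put $h=f\circ G^{-1}$. Our target is the $d$th *warped derivative*

$$F=h^{(d)}\circ G .$$

If $G$ has a smooth positive density $g$, then $F=(g^{-1}\,d/dx)^d f$.

Kerkyacharian and Picard [2] introduced the warped wavelet basis, and Hosseinioun [3] applied it to derivatives under mixing. The empirical coefficients in [3] have expectation $(-1)^d\int\phi_{j,k}^{(d)}h$. Up to boundary terms these are the coefficients of $h^{(d)}$, so the function estimated there is $F$, which is $f^{(d)}$ when the design is uniform. For unknown $G$, it is proposed in [3] to substitute the empirical distribution function, but the resulting estimator is not analysed. We ask whether knowledge of $G$ can always be given up without loss.

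The results for $d=0$ suggest that it can. Under suitable smoothness restrictions, empirical warping preserves the rates for independent data [2] and for long memory errors (Kulik and Raimondo [4]). Warped wavelets under strong mixing are also studied in [5], and wavelet estimators of ordinary derivatives in [6]. Fewer results cover coefficients of order $m^{-\theta}$ with $\theta<1$. Caron Parte, Dedecker and Michel [7] obtain the upper bound $n^{-\min(\theta,\,2s/(2s+1))}$ for $f$ in the empirical norm, without using $G$. Dedecker and Merlevède [8] obtain the upper bound $n^{-2s\theta/(2s+1)}$ for linear density estimators under $\beta$-dependence. In a different setting, Ferrere, Gamboa and Loubes [9] show that rough unknown marginal densities slow down additive regression.

To our knowledge, the minimax risk for warped derivatives under slow mixing has not been determined. We obtain it over Hölder balls, for independent Gaussian errors, in Theorem 4.1. Theorem 4.2 shows that under squared error the answer to our question is yes for $d=1$ and no for $d\ge2$. For example, if $d=s=2$ and $\theta=1/2$, the rate is $n^{-4/9}$ when $G$ is known and $n^{-2/5}$ when it is not. For these $d$ and $s$ the two rates agree both for $\theta\ge3/5$ and for $\theta<1/4$. The main tool is a tail inequality for strongly mixing sequences that is summed over the cells of a partition, with a bound free of the number of cells.

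Section 2 states the assumptions and Section 3 constructs the estimator. Section 4 gives the risk bounds and their proofs.

## 2. Assumptions

The design $(X_i)_{i\in\mathbb Z}$ is strictly stationary with values in $[0,1]$. Its distribution function $G$ is continuous and strictly increasing on $[0,1]$, so $U_i=G(X_i)$ is uniform. No marginal or joint density is required. The errors are i.i.d. $N(0,1)$ and independent of the design.

Fix an integer $d\ge1$ and numbers $s,M>0$. Put $r=s+d$ and $\ell=\lceil r\rceil-1$. We assume that $h$ belongs to the Hölder ball $\mathcal H(r,M)$ on $[0,1]$, defined by

$$\max_{k\le\ell}\|h^{(k)}\|_\infty\le M,\qquad |h^{(\ell)}(u)-h^{(\ell)}(v)|\le M|u-v|^{r-\ell}.$$

Let $\sigma_{-\infty,0}$ and $\sigma_{m,\infty}$ be the $\sigma$-algebras generated by $(X_i)_{i\le0}$ and $(X_i)_{i\ge m}$.

**Condition 1.** For fixed $\gamma,\theta>0$ and all $m\ge1$,

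$$\alpha(m):=\sup_{A\in\sigma_{-\infty,0},\,B\in\sigma_{m,\infty}}|P(A\cap B)-P(A)P(B)|\le\gamma m^{-\theta}.$$

We use two known facts. First, the strong mixing coefficient of a collection of independent processes is at most the sum of their coefficients (Bradley [10]). Second, let $\xi,\eta$ be bounded random vectors in a real separable Hilbert space whose $\sigma$-algebras have strong mixing coefficient $\alpha$. Then, for an absolute constant $C$ (Dehling and Philipp [11]),

$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le C\alpha\,\operatorname{ess\,sup}\|\xi\|\,\operatorname{ess\,sup}\|\eta\|.\tag{2.1}$$

For comparison we also consider $\rho$-mixing.

**Condition 2.** The maximal correlation between $\sigma_{-\infty,0}$ and $\sigma_{m,\infty}$ is at most $\rho(m)$, where $\rho$ is a fixed nonincreasing sequence with $\sum_k\rho(2^k)<\infty$.

Under Condition 2, every bounded measurable $\chi$ satisfies

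$$\operatorname{Var}\sum_{i=1}^n\chi(X_i)\le Cn\operatorname{Var}\chi(X_1),\tag{2.2}$$

where $C$ depends only on $\rho$ (Peligrad [12]).

## 3. Warped Basis and Estimation Framework

Write $t_j=2^{-j}$. Let $\phi_{j,k}$, $0\le k<2^j$, $j\ge\tau$, be the orthonormal scaling functions on $[0,1]$ of Cohen, Daubechies and Vial [13]. We choose their order so large that they are $C^d$ and that each level spans the polynomials of degree at most $\ell$. The kernel

$$K_j(z,v)=\sum_k\phi_{j,k}^{(d)}(z)\phi_{j,k}(v)$$

then satisfies, for some $A\ge1$ and every such polynomial $P$,

$$|K_j(z,v)|\le Ct_j^{-d-1}\mathbf 1\{|z-v|\le At_j\},\qquad \int_0^1K_j(z,v)P(v)\,dv=P^{(d)}(z).\tag{3.1}$$

Order the $X_i$, breaking ties by time, and let $Y_{[i]}$ be the response attached to the $i$th smallest. As in Cai and Brown [14], we treat the ordered responses as equispaced. With $\hat G_n$ the empirical distribution function, define the pilot estimators

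$$T_j(x)=\sum_k\tilde\alpha_{j,k}\,\phi_{j,k}^{(d)}(\hat G_n(x)),\qquad \tilde\alpha_{j,k}=\sum_{i=1}^nY_{[i]}\int_{(i-1)/n}^{i/n}\phi_{j,k}(v)\,dv.\tag{3.2}$$

A slowly mixing design may remain in a short interval for a long time, which distorts the ranks there. We limit the effect by clipping the difference between successive levels. Put $[y]_a=\max(-a,\min(y,a))$, $T_{\tau-1}=0$ and $J=\tau+\lceil\log_2n\rceil$. Our estimator is

$$\tilde F(x)=\sum_{j=\tau}^{J}\big[T_j(x)-T_{j-1}(x)\big]_{Lt_j^s}.\tag{3.3}$$

Here $L$ is a sufficiently large constant depending only on $d$, $s$, $M$ and the wavelet.

## 4. Optimality Results

For $1\le p<\infty$, the risk of an estimator $\hat F$ is

$$E\int_0^1|\hat F(x)-F(x)|^p\,dG(x).$$

Let $R_n$ be the minimax risk over all $h\in\mathcal H(r,M)$ and all designs satisfying Condition 1. Let $R_n^*\le R_n$ be the same quantity when the estimator may use $G$. Put

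$$\kappa=r(1+\theta)-1.$$

Since $r>1$, we have $\kappa>r\theta$. The letters $C$ and $c$ denote positive constants that may depend on the fixed parameters, but not on $n$, $j$, $h$ or the law of the design.

**Proposition 4.1.** Suppose that Condition 1 holds with $0<\theta<1$. Let $I_1,\dots,I_N$ be disjoint Borel subsets of $[0,1]$, and put $S_k=\sum_{i=1}^n(\mathbf 1_{I_k}(U_i)-|I_k|)$. Then for all $x>0$,

$$\sum_{k=1}^NE(|S_k|-x)_+\le Cnx^{-\theta},\qquad \sum_{k=1}^NP(|S_k|>x)\le Cnx^{-1-\theta},$$

where $C$ depends only on $\gamma$ and $\theta$.

For a single set, this is a bound of the Fuk–Nagaev type in Rio [15]. The point here is that summing over the sets costs nothing.

**Proof of Proposition 4.1.** Let $(U_i')$ be an independent copy of $(U_i)$. The pairs $(U_i,U'_i)$ have mixing coefficients at most $2\gamma m^{-\theta}$. Fix $\lambda>0$. For a finite set $D$ of integers, put

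$$Z_k(D)=\sum_{i\in D}\big(\mathbf 1_{I_k}(U_i)-\mathbf 1_{I_k}(U_i')\big),\qquad W(D)=\big(e^{\mathrm i\lambda Z_k(D)}\big)_{k\le N}\in\mathbb C^N.$$

Disjointness gives $\sum_k|Z_k(D)|\le2|D|$. Also $|e^{\mathrm iy}-1|^2\le\min(2|y|,y^2)$. Hence, if $D\subset D'$ and $|D'\setminus D|\le l$,

$$\|W(D')-W(D)\|^2\le4\lambda l\min(1,\lambda l).\tag{4.1}$$

Let $\varphi_{k,m}=Ee^{\mathrm i\lambda Z_k([1,m])}$, which lies in $[0,1]$, and put $\Delta(m)=\sum_k(1-\varphi_{k,m})$. Since $1-\varphi^2\le2(1-\varphi)$,

$$\Delta(2m)\le2\Delta(m)+|\Gamma_m|,\qquad \Gamma_m=\sum_k(\varphi_{k,2m}-\varphi_{k,m}^2).\tag{4.2}$$

By stationarity, $\Gamma_m$ is the covariance, in the sense of (2.1), of $W([1-m,0])$ and the complex conjugate of $W([1,m])$, viewed in $\mathbb R^{2N}$.

Take $m=2^q$ and write

$$W([1,m])=W(\emptyset)+\sum_{b=0}^q\xi_b^+,\qquad \xi_b^+=W([2^b,m])-W([2^{b+1},m]).$$

The vector $\xi_b^+$ depends only on times $i\ge2^b$. By (4.1), $\|\xi_b^+\|^2\le4\lambda2^b\min(1,\lambda m)$. The reflection $i\mapsto1-i$ decomposes $W([1-m,0])$ in the same way, into vectors $\xi_a^-$ depending only on times $i\le1-2^a$. The lag between $\xi_a^-$ and $\xi_b^+$ is at least $2^{\max(a,b)}$. So (2.1) gives

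$$|\Gamma_m|\le C\lambda\min(1,\lambda m)\sum_{a,b=0}^q2^{(a+b)/2-\theta\max(a,b)}\le C\lambda\min(1,\lambda m)\,m^{1-\theta}.$$

We have $2\Delta(m)=E\|W([1,m])-W(\emptyset)\|^2$, so (4.1) gives $\Delta(1)\le2\lambda^{1+\theta}$. Dividing (4.2) by $2m$ and iterating, we obtain

$$2^{-q}\Delta(2^q)\le2\lambda^{1+\theta}+C\lambda\sum_{b\ge0}\min(1,\lambda2^b)2^{-b\theta}\le C\lambda^{1+\theta}.$$

By the triangle inequality and stationarity, $\sqrt{\Delta}$ is subadditive. The binary expansion of $n$ therefore gives $\Delta(n)\le Cn\lambda^{1+\theta}$ for all $n$ and $\lambda$.

Write $Z_k=Z_k([1,n])$. The truncation inequality

$$P(|Z_k|\ge y)\le y\int_0^{2/y}(1-E\cos\lambda Z_k)\,d\lambda$$

yields $\sum_kP(|Z_k|\ge y)\le Cny^{-1-\theta}$. Integration over $y>x$ gives $\sum_kE(|Z_k|-x)_+\le Cnx^{-\theta}$. Since $S_k=E(Z_k\mid U_1,\dots,U_n)$, Jensen's inequality proves the first assertion. The second follows from the first, taken at $x/2$, and Markov's inequality. ∎

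Let $e(u)=n^{-1}\sum_i\mathbf 1\{U_i\le u\}-u$ on $[0,1]$, extended to $\mathbb R$ with period one. Define its local mean oscillation

$$V_t(u)=\frac1{4At}\int_{-2At}^{2At}|e(u+w)-e(u)|\,dw.$$

**Proposition 4.2.** Suppose that Condition 1 holds with $0<\theta<1$. For $0<t\le1$,

$$\int_0^1P\big(V_t(u)>t^r/16\big)\,du\le Cn^{-\theta}t^{-\kappa}.$$

**Proof of Proposition 4.2.** For $0<w\le1$, the variable $n(e(u+w)-e(u))$ is the centred count of the arc $(u,u+w]$ modulo one. Apply Proposition 4.1, with $x=ny$, to the $\lfloor1/w\rfloor\ge1/(2w)$ consecutive arcs of length $w$ starting at $u$. Integrating over $u$ gives

$$\int_0^1E\big(|e(u+w)-e(u)|-y\big)_+du\le C|w|(ny)^{-\theta}.$$

By periodicity and translation, this holds for every real $w$. Jensen's inequality then gives $\int E(V_t(u)-y)_+du\le Ct(ny)^{-\theta}$. Hence $\int P(V_t(u)>2y)\,du\le Ctn^{-\theta}y^{-1-\theta}$. Take $y=t^r/32$. ∎

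**Proposition 4.3.** There is a constant $B$, depending only on $d$, $s$, $M$ and the wavelet, such that for every design, every $j\ge\tau$ and every $x$,

$$P\big(|T_j(x)-F(x)|>Bt_j^s\big)\le P\big(V_{t_j}(G(x))>t_j^r/16\big)+2e^{-cnt_j^{2r+1}}.$$

**Proof of Proposition 4.3.** Put $t=t_j$, $u=G(x)$ and $z=\hat G_n(x)=u+e(u)$. The function

$$H(w)=w+e(u+w)-e(u)$$

is nondecreasing and right-continuous. Let $Q(v)=\inf\{y\in\mathbb R:y+e(y)\ge v\}$. For $0<v\le1$, $Q(v)$ is the order statistic $U_{(\lceil nv\rceil)}$. Moreover, $Q(z+y)-u\le w$ if and only if $y\le H(w)$.

Suppose that $V_t(u)\le t^r/16$. Then

$$\int_{-2At}^{2At}|H(w)-w|\,dw\le At^{r+1}/4<A^2t^2/2.$$

If $H(2At)\le At$, the integral over $[At,2At]$ alone would be at least $A^2t^2/2$. So $H(2At)>At$, and likewise $H(-2At)<-At$. For $|y|\le At$ it follows that $|Q(z+y)-u|\le2At$, and that

$$|Q(z+y)-u-y|=\int_{-2At}^{2At}\big|\mathbf 1\{y\le H(w)\}-\mathbf 1\{y\le w\}\big|\,dw.$$

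By Fubini's theorem,

$$\int_{-At}^{At}|Q(z+y)-u-y|\,dy\le At^{r+1}/4.\tag{4.3}$$

Let $P_u$ be the Taylor polynomial of $h$ at $u$ of degree $\ell$. Its derivative is bounded by a constant on $[u-2A,u+2A]$. Thus, for $v\in(0,1]$ with $|v-z|\le At$,

$$|h(Q(v))-P_u(u+v-z)|\le Ct^r+C|Q(v)-u-(v-z)|.\tag{4.4}$$

By (3.2) and (3.1),

$$E(T_j(x)\mid X)=\int_0^1K_j(z,v)h(Q(v))\,dv,\qquad F(x)=\int_0^1K_j(z,v)P_u(u+v-z)\,dv.$$

Combining (3.1), (4.3) and (4.4), we find $|E(T_j(x)\mid X)-F(x)|\le C_1t^{s}$, where $C_1$ depends only on $d$, $s$, $M$ and the wavelet.

Given the design, $T_j(x)$ is Gaussian. By the Cauchy–Schwarz inequality its variance is at most $n^{-1}\int K_j(z,v)^2dv\le C/(nt^{2d+1})$. It therefore deviates from its conditional mean by more than $t^s$ with probability at most $2e^{-cnt^{2r+1}}$. Take $B\ge C_1+1$. ∎

**Proposition 4.4.** Suppose that Condition 1 holds with $0<\theta<1$ and that $G$ is known. There are estimators $T_j^*$ such that, for a constant $B$,

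$$\int P\big(|T_j^*-F|>Bt_j^s\big)\,dG\le C(nt_j)^{-\theta}+Ce^{-cnt_j^{2r+1}}.$$

**Proof of Proposition 4.4.** Partition $[0,1]$ into intervals $I$ of length $t=t_j$. Cut each $I$ into $2\ell+1$ equal pieces and keep the odd ones, $I_0,\dots,I_\ell$. Call $I$ *occupied* if each of these contains at least $nt/(4\ell+2)$ of the $U_i$, which is half the expected number. By Proposition 4.1,

$$\sum_It\,P(I\text{ is not occupied})\le Ctn(nt)^{-1-\theta}=C(nt)^{-\theta}.$$

Let $I$ be occupied, let $P$ be a polynomial of degree at most $\ell$, and let $y_k$ be the average of $P(U_i)$ over $U_i\in I_k$. Then $y_k=P(v_k)$ for some $v_k$ in the closure of $I_k$. These points are at least $t/(2\ell+1)$ apart. Lagrange interpolation shows that the linear map $P\mapsto(y_k)$ is injective, hence bijective, and that

$$\sup_I|P^{(d)}|\le Ct^{-d}\max_k|y_k|.\tag{4.5}$$

Let $\hat P_I$ be the polynomial whose averages equal those of the $Y_i$. Put $\hat P_I=0$ if $I$ is not occupied. Define $T_j^*(x)=\hat P_I^{(d)}(u)$ for $u=G(x)\in I$.

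On an occupied interval, the averages of $\hat P_I-P_u$ are bounded by $Mt^r+|\bar\varepsilon_k|$, where $\bar\varepsilon_k$ is the mean error in $I_k$. Given the design, $|\bar\varepsilon_k|>t^r$ has probability at most $2e^{-cnt^{2r+1}}$. Applying (4.5) to $\hat P_I-P_u$ completes the proof. ∎

The next argument, which stops at the first inaccurate level, is in the spirit of Lepski [16].

**Proposition 4.5.** Let $(T_j)$ be any estimators, let $B\ge M2^{(\tau-1)s}$, and put $b_j=\int P(|T_j-F|>Bt_j^s)\,dG$. If $L\ge(1+2^s)B$, the estimator (3.3) satisfies

$$E\int|\tilde F-F|^p\,dG\le Cn^{-ps}+C\sum_{j=\tau}^Jt_j^{ps}b_j.$$

**Proof of Proposition 4.5.** Fix $x$. The inequality $|T_j(x)-F(x)|\le Bt_j^s$ holds at $j=\tau-1$. Let $j^*$ be the first level up to $J$ where it fails, with $j^*=J+1$ if there is none. No term with $j<j^*$ is clipped, so these terms sum to $T_{j^*-1}(x)$. Hence

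$$|\tilde F(x)-F(x)|\le Bt_{j^*-1}^s+L\sum_{j\ge j^*}t_j^s\le Ct_{j^*}^s.$$

Raise this to the power $p$ and use $\int P(j^*=j)\,dG\le b_j$ for $j\le J$. ∎

We turn to lower bounds, which use three tools.

*Bumps.* Fix a nonzero $C^\infty$ function $\Psi$ with support in $(0,1)$ and $|\Psi'|\le1$. For an interval $I=(x_I,x_I+t)\subset[0,1]$, put $\Psi_I(u)=t^r\Psi((u-x_I)/t)$. All signed sums of these functions over disjoint intervals lie in one ball $\mathcal H(r,C)$.

*Assouad's argument* (see [17]). Consider models indexed by $\omega\in\{0,1\}^{\mathcal I}$, where $\mathcal I$ is a finite family of disjoint intervals, with design densities at least $1/2$. Suppose that changing $\omega_I$ alone gives targets with $\int_I|F_\omega-F_{\omega'}|^pdx\ge\delta_I$, and laws of the data at total variation distance at most $1-\eta$. Averaging over $\omega$ shows that every estimator has maximal risk at least

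$$2^{-p-1}\eta\sum_{I\in\mathcal I}\delta_I.\tag{4.6}$$

*Switches.* Let $\mu$ be a law on a set of labels together with an "off" state, which has mass $1-\epsilon$. A *switch with holding time* $m\ge1$ is the stationary Markov chain that, at each step, is redrawn from $\mu$ with probability $1/m$ and otherwise keeps its state. Chains of this kind are a standard source of slow mixing; see Doukhan, Massart and Rio [18]. For a stationary chain with kernel $\Pi$ we have $\alpha(l)\le\int\|\Pi^l(x,\cdot)-\mu\|_{TV}\,\mu(dx)$ (see [10]). For a switch this gives

$$\alpha(l)\le(1-1/m)^l\int(1-\mu\{x\})\,\mu(dx)\le2\epsilon e^{-l/m}.\tag{4.7}$$

**Proposition 4.6.** For $0<\theta<1$, we have $R_n^*\ge c\,(n^{-ps/(2r+1)}+n^{-\theta})$. The first term is already a lower bound for the i.i.d. uniform design.

**Proof of Proposition 4.6.** The first term is the classical rate of Stone [19]. Partition $[0,1]$ into $\lceil n^{1/(2r+1)}\rceil$ intervals of length $t$, and take $h_\omega=a\sum_I\omega_I\Psi_I$ with $a$ small. Neighbouring laws have Kullback–Leibler divergence at most $a^2nt^{2r+1}/2\le a^2/2$, and $\delta_I=ct^{ps+1}$. Pinsker's inequality and (4.6) give the bound $ct^{ps}$.

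For the second term, take a switch with one label, $m=n$ and $\epsilon=an^{-\theta}$. Given the switch, draw the $X_i$ independently. Use the uniform law on $[0,1/2]$ when it is on, and the density $(1-2\epsilon\mathbf 1_{[0,1/2]})/(1-\epsilon)$ when it is off. The marginal law is uniform. By (4.7), $\alpha(l)\le2al^{-\theta}$, so Condition 1 holds for small $a$.

With probability at least $\epsilon(1-1/n)^{n-1}\ge\epsilon/3$, all $n$ design points lie in $[0,1/2]$. On that event, $h=0$ and $h=a\Psi_{(1/2,1)}$ produce the same data. Apply (4.6) with $\eta=\epsilon/3$. ∎

**Proposition 4.7.** Let $0<\theta<1$. For large $n$, we have $R_n\ge cn^{-ps\theta/\kappa}$ if $ps<\kappa$, and $R_n\ge cn^{-\theta}\log n$ if $ps=\kappa$.

**Proof of Proposition 4.7.** We keep $f$ fixed and vary $G$; a related device appears in [9]. Each perturbation of $G$ is carried by a state of the design that the sample is unlikely to visit.

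*Step 1: the intervals.* Let $J_0=\lfloor(\theta/\kappa)\log_2n\rfloor$ and $c_0=1-2^{-\kappa}$. For $0\le j\le J_0$, put

$$N_j=\lfloor c_0n^{-\theta}t_j^{-\kappa-1}\rfloor,\qquad m_j=nt_j^r.$$

We have $m_j\ge1$ because $\kappa>r\theta$. Also $\sum_jN_jt_j\le1$. So there is a family $\mathcal I$ of disjoint intervals in $[0,1]$ containing $N_j$ intervals of length $t_j$ for each $j$.

*Step 2: the hidden process.* Take independent switches, one for each $j$. Switch $j$ has holding time $m_j$. Its labels are the intervals of length $t_j$ in $\mathcal I$, each with mass $at_j^r$. It is on with probability

$$\epsilon_j=aN_jt_j^r\le am_j^{-\theta}.$$

The $m_j$ form a geometric progression. Hence $\sum_j\epsilon_j\le Ca$, and by (4.7) the switches jointly satisfy

$$\alpha(l)\le2a\sum_jm_j^{-\theta}e^{-l/m_j}\le Cal^{-\theta}.$$

Fix $a\le1/4$, independent of $n$, so small that $\sum_j\epsilon_j\le1/2$ and $\alpha(l)\le\gamma l^{-\theta}$.

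Let $\zeta_i$ be the label of the first switch that is on at time $i$, with $\zeta_i=0$ if all are off. Its law $\pi$ satisfies

$$\pi_0\ge1/2,\qquad a|I|^r/2\le\pi_I\le a|I|^r.$$

The label $I$, of length $t_j$, can appear only at the initial time or when switch $j$ is redrawn. Therefore

$$P(\zeta_i=I\text{ for some }1\le i\le n)\le at_j^r(1+n/m_j)\le2a\le1/2.\tag{4.8}$$

*Step 3: the models.* For $\omega\in\{0,1\}^{\mathcal I}$, define $G_\omega$ by

$$G_\omega^{-1}(u)=u+\frac a4\sum_I\omega_I\Psi_I(u).$$

This map sends each $I$ onto itself and is the identity elsewhere. The density $g_\omega$ takes values in $[1/2,2]$. On $I$ it depends only on $\omega_I$, and

$$\int_I(g_\omega-1)=0,\qquad |g_\omega-1|\le a|I|^{r-1}/2\le\pi_I/|I|.$$

The following are therefore probability densities:

$$q_I=\Big(\frac1{|I|}+\frac{g_\omega-1}{\pi_I}\Big)\mathbf 1_I,\qquad q_0=\frac1{\pi_0}\Big(1-\sum_I\frac{\pi_I}{|I|}\mathbf 1_I\Big).$$

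Given the switches, draw the $X_i$ independently from $q_{\zeta_i}$. This design is stationary, with marginal density $\pi_0q_0+\sum_I\pi_Iq_I=g_\omega$. Each $X_i$ is a function of $\zeta_i$ and an independent uniform variable, so Condition 1 holds.

Take $f(x)=c_1x$ for every $\omega$. Then $h_\omega=c_1G_\omega^{-1}$ lies in $\mathcal H(r,M)$ if $c_1$ is small.

*Step 4: the bound.* Changing $\omega_I$ alters only $q_I$. Using the same switches, uniform variables and errors in both models, we obtain identical data unless $\zeta_i=I$ for some $i\le n$. By (4.8) we may take $\eta=1/2$.

On $I$, the two targets differ by $(c_1a/4)\Psi_I^{(d)}\circ G_\omega$, where $\omega_I=1$. Since $g_\omega\le2$, we may take $\delta_I=c|I|^{ps+1}$. Now (4.6) gives

$$R_n\ge c\sum_jN_jt_j^{ps+1}\ge cn^{-\theta}\sum_{j\le J_0:\,N_j\ge1}t_j^{ps-\kappa}.$$

We have $N_j\ge1$ as soon as $j\ge\log_2(n^\theta/c_0)/(\kappa+1)$. For large $n$, the last sum thus has at least $c\log n$ terms and includes $j=J_0$. That term gives the first assertion, and the number of terms gives the second. ∎

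These propositions lead to the main result.

**Theorem 4.1.** In the model of Section 2, let $d\ge1$, $s>0$ and $1\le p<\infty$, and assume Condition 1 with $0<\theta<1$. Put $r=s+d$ and $\kappa=r(1+\theta)-1$. Then, as $n\to\infty$,

$$R_n^*\asymp n^{-ps/(2r+1)}+n^{-\theta},\qquad R_n\asymp n^{-ps/(2r+1)}+w_n,$$

where

$$w_n=\begin{cases}n^{-\theta},&ps>\kappa,\\ n^{-\theta}\log n,&ps=\kappa,\\ n^{-ps\theta/\kappa},&ps<\kappa.\end{cases}$$

The estimator (3.3), which does not depend on $G$, $\gamma$, $\theta$ or $p$, attains the order of $R_n$.

**Proof of Theorem 4.1.** The lower bounds follow from Propositions 4.6 and 4.7 and from $R_n\ge R_n^*$.

For the upper bound on $R_n$, enlarge $B$ if necessary and combine Propositions 4.2, 4.3 and 4.5. Since $b_j\le1$,

$$E\int|\tilde F-F|^pdG\le Cn^{-ps}+C\sum_{j\ge0}t_j^{ps}e^{-cnt_j^{2r+1}}+C\sum_{j\ge0}t_j^{ps}\min(1,n^{-\theta}t_j^{-\kappa}).$$

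Splitting the first sum at $t_j=n^{-1/(2r+1)}$ bounds it by $Cn^{-ps/(2r+1)}$. Splitting the second at $t_j=n^{-\theta/\kappa}$ bounds it by $Cw_n$.

For known $G$, use the pilots $T_j^*$ in (3.3). By Proposition 4.4, the same inequality holds with $\kappa$ replaced by $\theta$. The second sum is then $O(n^{-\theta})$ if $ps>\theta$. Otherwise it is $O(n^{-ps}\log n)=o(n^{-ps/(2r+1)})$. ∎

**Theorem 4.2.** In the model of Section 2, let $p=2$, and put

$$\theta_-=\frac{s-d+1}{s+d},\qquad \theta_+=\frac{s+d-1}{s+d+1}.$$

(a) If $d=1$, then $R_n\asymp R_n^*$ for every $\theta>0$.

(b) If $d\ge2$, then $\theta_-<\theta_+$, and for every $\theta>0$,

$$\frac{R_n}{R_n^*}\asymp\begin{cases}n^{\delta},&\theta_-<\theta<\theta_+,\\ \log n,&\theta=\theta_-,\\ 1,&\text{otherwise},\end{cases}$$

where in the first case $\delta=\min\{\theta,\,2s/(2r+1)\}-2s\theta/\kappa>0$.

(c) If Condition 1 is replaced by Condition 2, then for every $d\ge1$ both minimax risks have order $n^{-2s/(2r+1)}$, and (3.3) attains it.

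**Proof of Theorem 4.2.** Let $\theta<1$. Direct calculation gives

$$2s<\kappa\iff\theta>\theta_-,\qquad \frac{\theta}{\kappa}<\frac1{2r+1}\iff\theta<\theta_+,$$

and the same equivalences hold with equalities. The difference $\theta_+-\theta_-$ has the sign of $(2d-3)r+2d-1$. This is negative for $d=1$ and positive for $d\ge2$.

If $\theta<\theta_-$, then $w_n=n^{-\theta}$ and the ratio is bounded. If $\theta>\theta_-$, then $w_n=n^{-2s\theta/\kappa}$ exceeds $n^{-\theta}$ by a power of $n$. It exceeds $n^{-2s/(2r+1)}$ in order exactly when $\theta<\theta_+$.

If $\theta=\theta_-$, then $\theta=2s\theta/\kappa$. This is smaller than $2s/(2r+1)$ for $d\ge2$ and larger for $d=1$. So the logarithm affects the rate exactly when $d\ge2$.

For $\theta\ge1$, the class of designs lies in the class for any $\theta'$ with $\max(\theta_-,\theta_+)<\theta'<1$, and it contains the i.i.d. uniform design. Both risks then have order $n^{-2s/(2r+1)}$. This proves (a) and (b).

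Under Condition 2, inequality (2.2) gives $E(e(u+w)-e(u))^2\le C|w|/n$, and hence $EV_t(u)^2\le Ct/n$. By Chebyshev's inequality and Proposition 4.3, $b_j\le\min\{1,\,C/(nt_j^{2r+1})\}$. Proposition 4.5 gives the upper bound in (c), and the i.i.d. part of Proposition 4.6 gives the lower bound. ∎

**Remark 4.1.** The exemption of the first derivative depends on the loss. For $p=1$ we always have $ps<\kappa$. Theorem 4.1 then gives a polynomial cost for every $d\ge1$ and every $0<\theta<\theta_+$.

**Remark 4.2.** For $p=2$ and $0<\theta<1$, the rank estimator (3.3) has a polynomially smaller maximal risk than the linear estimator of [3] that uses the true $G$, at any deterministic level $j$. That estimator is

$$\sum_k\hat\alpha_{j,k}\phi_{j,k}(G(x)),\qquad \hat\alpha_{j,k}=\frac{(-1)^d}{n}\sum_i\phi_{j,k}^{(d)}(G(X_i))Y_i.$$

To see this, take a switch with $m=n$, $\epsilon=an^{-\theta}$ and labels uniform on $[0,1]$. Let $X_i$ be the label when the switch is on, and an independent uniform variable otherwise. With probability at least $\epsilon/3$, all the $X_i$ equal one uniform point. Take a smooth $h$ with support in $(0,1)$ that equals a nonzero constant on $[1/4,3/4]$. For all large $j$, the risk is then at least $cn^{-\theta}2^{j(2d+1)}$.

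The estimator also lies in a fixed space of dimension $2^j$. Projection on that space retains, on average, at most half the squared norm of a randomly signed sum of $2^{j+1}$ disjoint bumps $\Psi_I^{(d)}$ of length $t_{j+1}$. So the maximal risk is at least $c2^{-2js}$.

Together these bounds give $cn^{-2s\theta/(2r+1)}$. This exponent is strictly smaller than each of $\theta$, $2s/(2r+1)$ and $2s\theta/\kappa$.

## 5. Conclusion

For Hölder balls, independent Gaussian errors and strong mixing exponents $0<\theta<1$, we have found the exact order of the minimax risk for warped derivatives, with and without knowledge of the design distribution. Under squared error that knowledge does not affect the rate for the first derivative. For higher derivatives it improves the rate by a power of $n$ in the window $\theta_-<\theta<\theta_+$, and by a logarithm at its left end. The cost arises even when $f$ is linear and the design density lies between $1/2$ and $2$. Adaptation to unknown $s$, and Besov balls of inhomogeneous smoothness, are not treated here.

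## References

[1] Mahalanobis, P.C. (1960) A Method of Fractile Graphical Analysis. *Econometrica*, **28**, 325-351.

[2] Kerkyacharian, G. and Picard, D. (2004) Regression in Random Design and Warped Wavelets. *Bernoulli*, **10**, 1053-1105.

[3] Hosseinioun, N. (2016) Estimation of Regression Function for Nonequispaced Samples Based on Warped Wavelets. *Open Journal of Statistics*, **6**.

[4] Kulik, R. and Raimondo, M. (2009) Wavelet Regression in Random Design with Heteroscedastic Dependent Errors. *Annals of Statistics*, **37**, 3396-3430.

[5] Gómez, L.M., Porto, R.F. and Morettin, P.A. (2021) Nonparametric Regression with Warped Wavelets and Strong Mixing Processes. *Annals of the Institute of Statistical Mathematics*, **73**, 1203-1228.

[6] Kou, J. and Chesneau, C. (2022) Wavelet Estimation of Regression Derivatives for Biased and Negatively Associated Data. *REVSTAT*, **20**, 353-371.

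[7] Caron Parte, E., Dedecker, J. and Michel, B. (2026) Choosing the Penalty in Nonparametric Regression: Short and Long-Range Dependence. Preprint, arXiv:2609.29231.

[8] Dedecker, J. and Merlevède, F. (2016) Density Estimation for β-Dependent Sequences. arXiv:1605.05055.

[9] Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026) Minimax Additive Regression under Unknown Dependent Designs. Preprint, arXiv:2609.39212.

[10] Bradley, R.C. (2005) Basic Properties of Strong Mixing Conditions. A Survey and Some Open Questions. *Probability Surveys*, **2**, 107-144.

[11] Dehling, H. and Philipp, W. (1982) Almost Sure Invariance Principles for Weakly Dependent Vector-Valued Random Variables. *Annals of Probability*, **10**, 689-701.

[12] Peligrad, M. (1982) Invariance Principles for Mixing Sequences of Random Variables. *Annals of Probability*, **10**, 968-981.

[13] Cohen, A., Daubechies, I. and Vial, P. (1993) Wavelets on the Interval and Fast Wavelet Transforms. *Applied and Computational Harmonic Analysis*, **1**, 54-81.

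[14] Cai, T.T. and Brown, L.D. (1999) Wavelet Estimation for Samples with Random Uniform Design. *Statistics and Probability Letters*, **42**, 313-321.

[15] Rio, E. (2017) Asymptotic Theory of Weakly Dependent Random Processes. Springer, Berlin.

[16] Lepski, O.V. (1990) On a Problem of Adaptive Estimation in Gaussian White Noise. *Theory of Probability and Its Applications*, **35**, 454-466.

[17] Tsybakov, A.B. (2009) Introduction to Nonparametric Estimation. Springer, New York.

[18] Doukhan, P., Massart, P. and Rio, E. (1994) The Functional Central Limit Theorem for Strongly Mixing Processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **30**, 63-82.

[19] Stone, C.J. (1982) Optimal Global Rates of Convergence for Nonparametric Regression. *Annals of Statistics*, **10**, 1040-1053.
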